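\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\I}{\mathcal{I}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}

\title{The best false discovery proportion bounds obtainable from a fixed number of permutations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Permutation bounds for the false discovery proportion are usually calibrated as if all null hypotheses were true. We ask how much of the resulting loss can be recovered with a given number of permutations. For a two-group model with many hypotheses, we determine the smallest limiting bound that is compatible with validity under exchangeability. We construct a confidence envelope that attains it at the smallest cut-off of interest and nearly attains it at all others. The envelope is valid in finite samples under arbitrary dependence and has no tuning parameter. We also find the exact limit of closed testing with the usual Simes-type permutation tests. Apart from degenerate cases this limit is strictly larger than the optimum. Below an explicit number of permutations, closed testing gains nothing to first order over the single-step method.
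\end{abstract}

\section{Introduction}

A researcher who rejects all hypotheses with \emph{p}-values below a cut-off $t$ will want an upper confidence bound for the number $V(t)$ of false positives, and hence for the false discovery proportion (FDP). Building on \citet{M06}, \citet{HSG} obtain such bounds from $w$ permuted versions of the data, simultaneously over a range of cut-offs.

Their single-step bound counts the permutation rejections of all $m$ hypotheses, true or false. For independent tests it is therefore close to $mt$, whereas $V(t)$ is close to $\pi_0mt$, with $\pi_0$ the fraction of true hypotheses. To reduce this gap they propose an iterative method, a randomized approximation of it, and full closed testing \citep{GW,GS}. Related refinements and shortcuts are given by \citet{HG}, \citet{BNR}, \citet{And} and \citet{Ves}. Closed testing is the benchmark in this literature, since it is admissible when its local tests are \citep{GHS}.

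Admissibility does not say how small a bound can be. Here we ask: \emph{what is the smallest bound that any valid method can extract from $w$ permutations?} Let $1-\alpha$ be the confidence level and $k=\lfloor\alpha w\rfloor$. Suppose that the observed \emph{p}-values have a non-increasing density $f$ and that the permuted ones are independent and uniform. We show that as $m\to\infty$ the answer is $m\,b_k(t)$, where
\begin{equation}\label{bk}
b_k(t)=\E\big[f\big(\max(U_0,\dots,U_k)\big)\,\ind\{U_0\le t\}\big]
\end{equation}
and $U_0,\dots,U_k$ are independent standard uniform variables.

There are three parts to the result. First, we give an explicit bound that attains \eqref{bk} without knowledge of $f$. Its simultaneous version loses at most $t^k/k$. Second, we prove that no valid method has a smaller limit, and that simultaneity must cause some loss. Third, we compute the limit of the closed testing procedure of \citet{HSG} with Simes-type candidate envelopes, and show that it is strictly worse whenever $k\ge2$ and $f$ is not constant. In an example with $\pi_0=0.8$ and $\alpha=0.1$, closed testing gives $0.889\,mt$ with 100 permutations, while the new envelope gives $0.8002\,mt$ with 20.

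Several ingredients have precedents. Large \emph{p}-values are used to estimate $\pi_0$ by \citet{Sto}, and \citet{GW} show that only the upper bound $\inf f$ for $\pi_0$ is identifiable. Our validity proof bounds the number of rows at which a method can fail, as is done with pairwise comparisons by \citet{Bar} and \citet{Guan}. Large-$m$ limits are known for parametric closed testing \citep{GMKS}, and \citet{MMB} prove asymptotic optimality of the max\emph{T} method under sparsity. \citet{Kon} gains power from few permutations by a different mechanism, namely the choice of a subgroup. We know of no earlier determination of the optimal bound, or of the limit of permutation closed testing, for fixed $w$.

Section \ref{setting} fixes the framework. The new envelope is in Section \ref{new} and the lower bounds are in Section \ref{lower}. Section \ref{ct} treats the existing methods, and Section \ref{num} compares the methods numerically.

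\section{Framework}\label{setting}

\subsection{Setting and notation}

Let $P_i^j$ be the \emph{p}-value of hypothesis $i\le m$ after transformation $j\le w$, where $j=1$ is the identity. We call $j$ a \emph{row} of the matrix $P$, and $P_i=(P_i^1,\dots,P_i^w)$ a \emph{column}. Assume $0<\alpha<1$ and $k=\lfloor\alpha w\rfloor\ge1$. The cut-offs of interest form an interval $\T=[t_0,t_1]$ with $0<t_0\le t_1<1$, which may be a single point. For $v:\T\to[0,\infty)$ write
$$\|v\|=\sup_{t\in\T}v(t)/t .$$
For $\I\subseteq\{1,\dots,m\}$ let $R_\I^j(t)=\#\{i\in\I:P_i^j\le t\}$. Let $\R(t)=\{i:P_i^1\le t\}$ and $R=\#\R$. The set of true hypotheses is $\N$, so that $V=R^1_\N$.

\begin{assumption}\label{exch}
The $w$ vectors $(P_i^j:i\in\N)$, $1\le j\le w$, are exchangeable.
\end{assumption}

This holds in the framework of \citet{HSG}. There $P_i^j=P_i(g_jX)$, where $g_1=id$ and $g_2,\dots,g_w$ are drawn, with or without replacement, from a finite group $G$ that leaves the joint law of the null \emph{p}-values invariant. Indeed, we may then replace $X$ by $hX$ with $h$ uniform on $G$, and $g_1h,\dots,g_wh$ are exchangeable.

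\begin{definition}\label{valid}
A method computes a function $B$ on $\T$ from $P$, possibly using independent randomization. It is \emph{valid} if
$$\pr\{V(t)\le B(t)\text{ for all }t\in\T\}\ge1-\alpha$$
for every $\N$ and every law of $P$ satisfying Assumption \ref{exch}.
\end{definition}

A valid envelope $B$ gives the simultaneous FDP bounds $B(t)/R(t)$. Since $R-V$ is non-negative and non-decreasing, $B$ may always be replaced by
$$B'(t)=R(t)-\sup\{[R(s)-B(s)]^+:s\in\T,\ s\le t\},$$
as in \citet{M06} and \citet{HSG}.

\subsection{A model for comparing methods}

Validity will always be required under arbitrary dependence. Power will be measured in the following model. Let $f$ be a positive, non-increasing density on $(0,1)$, with distribution function $F$, and put $\pi_0=\inf f$. Under $\pr_f$ the columns of $P$ are independent with law
$$\mu(dx)=f(x_1)\,dx,\qquad x\in[0,1]^w.$$
All limits are for $m\to\infty$ with $w$ fixed.

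This is the usual two-group model, with permutations that remove the signal completely. It holds exactly in the following example. Hypothesis $i$ is tested by a one-sided $z$-test on $w$ independent $N(\delta_i,1)$ observations, where $w$ is a power of two and the $\delta_i\ge0$ are i.i.d. The transformations are the $w$ sign-flips given by a Sylvester--Hadamard matrix. These form a group, and their orthogonality makes the $w$ statistics independent.

We need two expressions for \eqref{bk}. Let $\ell(y)$ be the length of the interval $\{f>y\}$, so that $\int_0^\infty\ell=1$. Splitting according to which $U_j$ is largest, or according to the level sets of $f$, gives
\begin{align}
b_k(t)&=\int_0^tf(u)u^k\,du+k\int_0^1f(u)\min(t,u)u^{k-1}\,du\label{b1}\\
&=\int_0^\infty\min\{t,\ell(y)\}\,\ell(y)^k\,dy.\label{b2}
\end{align}
By \eqref{b2}, $b_k(t)/t$ is at most $1$ and non-increasing in $t$, and it decreases to $\pi_0$ as $k\to\infty$. Put $\kappa=b_k(t_0)/t_0$. Since $k(t-\ell)^+\ell^{k-1}\le t^k$, we have
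\begin{equation}\label{gap}
0\le\kappa t-b_k(t)\le\int_0^\infty(t-\ell)^+\ell^k\,dy\le t^k/k,\qquad t\in\T.
\end{equation}

Finally, suppose that $B(t)/m\to\theta t$ uniformly on $\T$, with $\theta\le1$. Because $F$ is concave and $F(s)\ge s$, the limit of $B'(t)/m$ is then
\begin{equation}\label{Gamma}
\Gamma_\theta(t)=\min_{t_0\le s\le t}\{\theta s+F(t)-F(s)\}=\theta t_0+\int_{t_0}^t\min\{\theta,f(u)\}\,du.
\end{equation}

\section{A new confidence envelope}\label{new}

\subsection{Definition and validity}

Take a set $S$ of $k+1$ rows. The idea is to charge every rejection in these rows to the row of $S$ that has the \emph{largest} \emph{p}-value in the same column. A clearly false hypothesis will seldom lead to a charge on row 1. For a single cut-off $t$, and without ties, our bound is the largest total that row 1 can be charged:
\begin{equation}\label{single}
B^*(t)=\max_{S\ni1,\ \#S=k+1}\ \sum_{i=1}^m\ind\Big\{P_i^1=\max_{j\in S}P_i^j\Big\}\,\#\{l\in S:P_i^l\le t\}.
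\end{equation}
If $w=2$, $\alpha=1/2$, $P_i^2=1-P_i^1$ and $t<1/2$, this is the mirror count studied by \citet{H25}.

For general $\T$ we proceed as follows. Let $t\in\T$, $l\in S$ and $P_i^l\le t$. Multiply the single entry $P_i^l$ by $t_0/t$, and charge one unit to the row of $S$ that now has the largest entry in column $i$. Tied rows share the unit equally. Let $D_S^{l,j}(t)$ be the total, over all columns, that the rejections in row $l$ charge to row $j$. Define
\begin{equation}\label{Bstar}
c^*=\max_{S\ni1,\ \#S=k+1}\ \sum_{l\in S}\|D_S^{l,1}\|,\qquad B^*(t)=\lfloor c^*t\rfloor .
\end{equation}
For $\T=\{t\}$ this reduces to \eqref{single}.

\begin{theorem}\label{thmvalid}
The method $B^*$ is valid. Its error probability is at most $k/w$.
\end{theorem}

\begin{proof}
Let $\widetilde D_S^{l,j}\le D_S^{l,j}$ be the charges that come from the columns in $\N$. Every rejection is charged exactly once, so $\sum_{j\in S}\widetilde D_S^{l,j}=R_\N^l$. Call row $j$ \emph{bad} if
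$$\|R_\N^j\|>\sum_{l\in S}\|\widetilde D_S^{l,j}\|\quad\text{for every }S\ni j\text{ with }\#S=k+1.$$
If there were a set $S$ of $k+1$ bad rows, the triangle inequality would give
$$\sum_{j\in S}\|R_\N^j\|>\sum_{l\in S}\sum_{j\in S}\|\widetilde D_S^{l,j}\|\ge\sum_{l\in S}\|R_\N^l\|,$$
which is impossible. Hence at most $k$ rows are bad.

The definition of a bad row uses only the null columns and treats all rows alike. By Assumption \ref{exch}, row 1 is therefore bad with probability at most $k/w$. If it is not bad, then $\|V\|\le c^*$, so that $V\le B^*$ on $\T$.
\end{proof}

Each column contributes a step function with a bounded number of jumps to $D_S^{l,1}$. Thus for fixed $w$ the envelope takes time $O(m\log m)$. There are $\binom{w-1}{k}$ sets $S$, so the method is intended for small $k$. For $\alpha=0.1$ there are 171 sets if $w=20$ and 3654 if $w=30$.

\subsection{Limit of the envelope}

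\begin{theorem}\label{thmlimit}
Under $\pr_f$, $c^*/m\to\kappa$ almost surely. Hence $B^*(t)/m$ converges to $b_k(t)$ at $t=t_0$, and to at most $b_k(t)+t^k/k$ at every $t\in\T$.
\end{theorem}

\begin{proof}
Almost surely the empirical law of the columns converges weakly to $\mu$. Weak convergence to an absolutely continuous law is uniform over measurable convex sets \citep{Rao}. The contribution of a column to $D_S^{l,1}(t)$ lies between the indicators of two convex sets of equal $\mu$-measure, defined by the same linear inequalities in strict and in weak form. So $D_S^{l,1}(t)/m$ converges to that measure, uniformly in $t$.

For $l\ne1$ the inequalities are $x_l\le t\min(1,x_1/t_0)$, and $x_j\le x_1$ for the remaining $k-1$ rows of $S$. Therefore
$$\frac{D_S^{l,1}(t)}{mt}\to\frac1{t_0}\int_0^1f(u)\min(t_0,u)u^{k-1}\,du .$$
For $l=1$ they are $x_1\le t$, and $x_j\le t_0x_1/t$ for the remaining $k$ rows. Therefore
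$$\frac{D_S^{1,1}(t)}{mt}\to\frac1t\int_0^tf(u)\Big(\frac{t_0u}{t}\Big)^kdu=\frac1{t_0}\int_0^{t_0}f(tv/t_0)v^k\,dv,$$
which is largest at $t=t_0$. By \eqref{b1} the $k+1$ suprema add up to $\kappa$. This holds for each of the finitely many $S$. The last claim is \eqref{gap}.
\end{proof}

\section{Lower bounds}\label{lower}

\subsection{A least favourable distribution}

Data from $\pr_f$ can also be explained by a larger set of true hypotheses, on which $k+1$ rows happen to be unusual. The identity is one of these rows with probability $(k+1)/w>\alpha$, so a valid method cannot dismiss this explanation. The next lemma makes this precise.

\begin{lemma}\label{lf}
Let $f_0,\dots,f_k$ be densities as in Section \ref{setting}, and put
$$v_h(t)=\E\Big[\min_{0\le l\le k}f_l(U_l)\,\ind\{U_h\le t\}\Big].$$
For every valid method, all cut-offs $\tau_h\in\T$ and all real $a_h$,
$$\sum_{h=0}^k\pr_{f_h}\{B(\tau_h)\le a_h\}\le\alpha w+\sum_{h=0}^k\pr\{\mathrm{Bin}(m,v_h(\tau_h))\le a_h\}.$$
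\end{lemma}

\begin{proof}
Draw an injection $\iota:\{0,\dots,k\}\to\{1,\dots,w\}$ uniformly at random. Let $n_\iota(x)=\min_hf_h(x_{\iota(h)})$. Its integral $\pi$ over $[0,1]^w$ does not depend on $\iota$. Independently of $\iota$ and of each other, put the indices $i$ in $\N$ with probability $\pi$.

Given $\iota$ and $\N$, draw the columns independently. Those in $\N$ have density $n_\iota/\pi$. The others have density $\{f_h(x_1)-n_\iota(x)\}/(1-\pi)$ if $\iota(h)=1$, and are uniform if $1$ is not in the range of $\iota$.

Given $\N$, Assumption \ref{exch} holds because $\iota$ is uniform. So the overall error probability is at most $\alpha$. Now condition instead on a value of $\iota$ with $\iota(h)=1$. Then $P$ has law $\pr_{f_h}$ and $V(\tau_h)\sim\mathrm{Bin}(m,v_h(\tau_h))$. The conditional error probability is thus at least
$$\pr_{f_h}\{B(\tau_h)\le a_h\}-\pr\{\mathrm{Bin}(m,v_h(\tau_h))\le a_h\}.$$
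The events $\{\iota(h)=1\}$ are disjoint and have probability $1/w$ each. Summing over $h$ gives the result.
\end{proof}

\begin{theorem}\label{thmlower}
For every valid method, every $f$, $t\in\T$ and $\epsilon>0$,
$$\pr_f\big\{B(t)\le m(b_k(t)-\epsilon)\big\}\le\frac{\alpha w}{k+1}+e^{-2m\epsilon^2}.$$
Consequently, if a sequence of valid methods satisfies $B(t)\le mb+o_P(m)$ under $\pr_f$, then $b\ge b_k(t)$.
\end{theorem}

\begin{proof}
Take all $f_h$ equal to $f$ in Lemma \ref{lf}. Since $f$ is non-increasing, $v_h=b_k$. Apply Hoeffding's inequality, and note that $\alpha w<k+1$.
\end{proof}

Thus $B^*$ has the smallest possible limit at $t_0$, even among methods that know $f$ and consider only that cut-off. It follows that $\kappa$ is the smallest possible limiting slope of an envelope proportional to $t$. At other cut-offs, no shape of envelope can improve the limit by more than $t^k/k$.

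The laws in Lemma \ref{lf} lie within the framework of \citet{HSG}. To see this, let the data $X$ be the constructed matrix, let the \emph{p}-values be its first row, and let $G$ consist of the $w$ cyclic shifts of the rows. Sampling without replacement reorders rows $2,\dots,w$, which does not change the law.

Like \citet{HSG}, we have not assumed that the null \emph{p}-values satisfy $\pr(P_i^j\le t)\le t$. If $\alpha w$ is an integer and $\pi_0\ge2\alpha$, this extra assumption does not lower the optimal limit. Indeed, \eqref{b2} gives $b_k(t)/t\le b_k(1)+(1-\pi_0)/k$ and $b_k(1)\ge\pi_0$. In the construction for Theorem \ref{thmlower}, a null \emph{p}-value is therefore at most $t$ with probability at most $Ct$, where
$$C=1+\frac{k+1}{w}\cdot\frac{1-\pi_0}{k\pi_0}.$$
Replace $P$ by a matrix of ones with probability $1-1/C$. The extra assumption then holds, and the constant $k/(k+1)$ in the theorem becomes $Ck/(k+1)$, which is still below $1$.

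\subsection{The price of simultaneity}

The gap \eqref{gap} is tiny, but no method removes it entirely.

\begin{proposition}
Let $t\ne\tilde t$ be in $\T$. No sequence of valid methods satisfies $B(\tau)\le mb_k(\tau)+o_P(m)$ for both $\tau=t$ and $\tau=\tilde t$ and for every $f$.
\end{proposition}

\begin{proof}
Write $\psi_\tau(u)=\min(\tau,u)u^{k-1}$. The functions $1,\psi_t,\psi_{\tilde t}$ are linearly independent on $(0,1)$. So there are points $0<u_1<u_2<u_3<1$ and numbers $\Delta_a$ with
$$\sum_a\Delta_a=0,\qquad\sum_a\psi_t(u_a)\Delta_a=1,\qquad\sum_a\psi_{\tilde t}(u_a)\Delta_a=-1.$$
Let $e_0=k$ and $e_1=\dots=e_k=-1$. For small $\epsilon>0$ put $u_{ah}=u_a+\epsilon e_h\Delta_a$ and
$$f_h(u)=A\Big(1+\sum_a\ind\{u<u_{ah}\}\Big),\qquad A=\Big(1+\sum_au_a\Big)^{-1}.$$
These are densities whose jump points have the same order. Hence
$$\min_lf_l(x_l)=A\Big(1+\sum_a\ind\{x_l<u_{al}\text{ for all }l\}\Big).$$
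Denote by $b_{k,h}$ the function \eqref{bk} for $f_h$. Since $\sum_le_l=0$,
\begin{align*}
v_h(\tau)-b_{k,h}(\tau)&=A\sum_a\min(\tau,u_{ah})\Big(\prod_{l\ne h}u_{al}-u_{ah}^k\Big)\\
&=-\epsilon A(k+1)e_h\sum_a\psi_\tau(u_a)\Delta_a+O(\epsilon^2).
\end{align*}
For small $\epsilon$ this is positive at $\tau_0=\tilde t$ if $h=0$, and at $\tau_h=t$ if $h\ge1$. Apply Lemma \ref{lf} with $a_h/m$ halfway between $b_{k,h}(\tau_h)$ and $v_h(\tau_h)$. Methods with the stated property would give $k+1\le\alpha w$ in the limit, a contradiction.
\end{proof}

\section{Closed testing and the iterative method}\label{ct}

\subsection{The existing envelopes}

We recall the methods of \citet{HSG} for their Simes-type candidate envelopes. Let $c_\I$ be the $(k+1)$th largest of $\|R_\I^1\|,\dots,\|R_\I^w\|$, and let $B_\I(t)=\min(\lfloor c_\I t\rfloor,m)$. The single-step envelope is $B^{\mathrm m}=B_{\{1,\dots,m\}}$. Under $\pr_f$, rows $2,\dots,w$ have norm $m+o(m)$ and row 1 has norm at least $m+o(m)$. Hence $B^{\mathrm m}(t)/m\to t$.

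Call $\I$ \emph{accepted} if $\|R_\I^1\|\le c_\I$, that is, if $\|R_\I^j\|\ge\|R_\I^1\|$ for at least $k$ rows $j\ne1$. Closed testing gives
$$B^{\mathrm{ct}}(t)=\max\{R_\I^1(t):\I\text{ is accepted}\}.$$
For a single cut-off these are the count-based local tests of \citet{HG}.

The iterative method fixes $s\in\T$, starts from $B^0=B^{\mathrm m}$ and sets
\begin{equation}\label{iter}
B^{r+1}=\max\big\{B_{\K^c}:\K\subseteq\R(s),\ \#\K=[R(s)-B^r(s)]^+\big\}.
\end{equation}
Its output is $B^{\mathrm{it}}=\min_rB^r$. If $\I$ is accepted, then $R_\I^1\le B_\I\le B^r$ for all $r$. This follows by induction, since some $\K$ in \eqref{iter} is disjoint from $\I$. Therefore
\begin{equation}\label{chain}
B^{\mathrm{ct}}\le(B^{\mathrm{it}})'\le(B^{\mathrm m})'.
\end{equation}

\subsection{Limit of closed testing}

Let $q_h=\pr\{\mathrm{Bin}(k,t_0)\ge h\}$. For $\theta\in[0,1]$ define
$$y_\theta(u)=\begin{cases}\theta t_0/F(t_0),&u\le t_0,\\ \min\{1,\theta/f(u)\},&t_0<u\le t_1,\\ 1,&u>t_1,\end{cases}$$
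and
$$\Psi(\theta)=\frac1{kt_0}\sum_{h=1}^k\int_0^1f(u)\min\{y_\theta(u),q_h\}\,du.$$
Note that $y_\theta$ is non-decreasing and that $\int_0^tfy_\theta=\Gamma_\theta(t)$ on $\T$.

The function $\Psi$ is continuous and concave. Since $\sum_hq_h=kt_0$, we have $\Psi(0)=1-F(t_1)>0$ and $\Psi(1)\le1$. So $\Psi$ has a unique fixed point $\gamma\in(0,1]$, with $\Psi(\theta)>\theta$ for $\theta<\gamma$ and $\Psi(\theta)<\theta$ for $\theta>\gamma$.

\begin{theorem}\label{thmct}
Under $\pr_f$ the following hold.
\begin{enumerate}
\item[(i)] Almost surely, $B^{\mathrm{ct}}(t)/m\to\Gamma_\gamma(t)$ for all $t\in\T$.
\item[(ii)] We have $\gamma=1$ if and only if
$$\{1-(1-t_0)^k\}\,F(t_0)\le t_0 .$$
In that case, and in particular when $kF(t_0)\le1$, the three envelopes in \eqref{chain} differ by $o(m)$.
\item[(iii)] If $k\ge2$ and $f$ is not constant, then $\kappa<\gamma$. Hence the limit $\Gamma_\kappa(t)$ of $(B^*)'(t)/m$ is strictly below that of $B^{\mathrm{ct}}(t)/m$ at every $t\in\T$.
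\end{enumerate}
\end{theorem}

\begin{proof}
For measurable $\phi:[0,1]^w\to[0,1]$ let $\nu=\phi\mu$ and $\nu_j(t)=\nu\{x_j\le t\}$. We first show that if $\|\nu_1\|\le\theta\le1$ and $J$ is a set of $k$ rows other than row 1, then
\begin{equation}\label{key}
\nu_1\le\Gamma_\theta\text{ on }\T\qquad\text{and}\qquad\frac1k\sum_{j\in J}\|\nu_j\|\le\Psi(\theta).
\end{equation}
The first inequality follows from \eqref{Gamma}, because $\nu_1(t)\le\theta s+F(t)-F(s)$ for $t_0\le s\le t$.

For the second, let $\|\nu_j\|$ be attained at $\tau_j\in\T$. Let $x\sim\mu$, let the $\xi_j$ be independent Bernoulli$(t_0/\tau_j)$ variables, and put $H=\sum_{j\in J}\xi_j\ind\{x_j\le\tau_j\}$. Then $H\sim\mathrm{Bin}(k,t_0)$, independently of $x_1$. With $y(u)=\E(\phi\mid x_1=u)$,
\begin{equation}\label{np}
t_0\sum_{j\in J}\|\nu_j\|=\E(\phi H)=\sum_{h=1}^k\E(\phi\,\ind\{H\ge h\})\le\sum_{h=1}^k\int_0^1f\min(y,q_h).
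\end{equation}
For each $h$ there is a $z\in\{0\}\cup\T$ with $y_\theta\le q_h$ on $(0,z)$ and $y_\theta\ge q_h$ on $(z,1)$. By the first inequality in \eqref{key},
$$\int_0^1f\min(y,q_h)\le\nu_1(z)+q_h\{1-F(z)\}\le\int_0^1f\min(y_\theta,q_h).$$
This proves \eqref{key}.

(i) We work on the event that the empirical law of the columns converges weakly to $\mu$. Write $\nu_\I=m^{-1}\sum_{i\in\I}\delta_{P_i}$. If $\nu_\I\to\nu$ weakly along a sequence of sets, then $\nu\le\mu$. So the $\nu_j$ are continuous and $R_\I^j/m\to\nu_j$ uniformly. As $t_0>0$, the norms converge too.

For the upper bound, take accepted sets attaining $B^{\mathrm{ct}}(t)$. Every subsequence has a further subsequence along which $\nu_\I$ converges to some $\nu$ and the same $k$ rows $J$ witness acceptance. Then $\theta=\|\nu_1\|$ satisfies $\theta\le\|\nu_j\|\le1$ for $j\in J$. By \eqref{key}, $\theta\le\Psi(\theta)$. Thus $\theta\le\gamma$ and $\nu_1(t)\le\Gamma_\gamma(t)$.

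For the lower bound, fix $\theta<\gamma$ and let $H=\#\{2\le j\le k+1:x_j\le t_0\}$. Given $x_1$, let $\phi$ be the randomized test of size $y_\theta(x_1)$ that rejects for large $H$. Then
$$\E(\phi\,\ind\{H\ge h\}\mid x_1)=\min\{y_\theta(x_1),q_h\}.$$
By symmetry $\nu_j(t_0)=t_0\Psi(\theta)>t_0\theta$ for $2\le j\le k+1$. On the other hand, $\nu_1=\Gamma_\theta$ on $\T$, so $\|\nu_1\|=\theta$.

There are sets $\I$ with $\nu_\I\to\nu$. To obtain them, divide $[0,1]^w$ into equal cubes, keep a fraction $\nu(Q)/\mu(Q)$ of the columns in each cube $Q$, rounding down, and let the cubes shrink slowly with $m$. These sets are eventually accepted, so $\liminf B^{\mathrm{ct}}(t)/m\ge\Gamma_\theta(t)$. Now let $\theta\uparrow\gamma$.

(ii) We have $\Psi(1)=1$ if and only if $y_1\ge q_1$ almost everywhere. As $y_1$ is non-decreasing, this means $t_0/F(t_0)\ge q_1=1-(1-t_0)^k$. The remaining claims follow from $q_1\le kt_0$, \eqref{Gamma} and \eqref{chain}.

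(iii) Take $\phi(x)=f(\max_{j\le k+1}x_j)/f(x_1)$ and $J=\{2,\dots,k+1\}$. Then $\nu_j=b_k$ for all $j\le k+1$, so these functions have norm $\kappa$, attained at $\tau_j=t_0$. We claim that the term $h=1$ makes \eqref{np} strict.

Fix $x_1$ with $f(x_1)>\pi_0$; such values have positive measure. Since $\phi>0$ on $\{H=0\}$, we have $\E(\phi\ind\{H\ge1\}\mid x_1)<y(x_1)$. Since $\phi<1$ when $x_2\le t_0$ and $x_3$ is close to $1$, the same expectation is also less than $q_1$. This proves the claim. So \eqref{key} gives $\kappa<\Psi(\kappa)$, and hence $\kappa<\gamma$.
\end{proof}

Part (ii) has a simple reading. Closed testing may choose $k$ permutations and treat as true every hypothesis that they reject at $t_0$. These permutations then keep all their rejections. The choice uses at most about $kt_0R(t_0)$ of the observed rejections, which the single-step envelope allows when $kR(t_0)\le m$.

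Part (iii) does not conflict with the admissibility of closed testing, because $B^*$ is not smaller on every dataset. It shows that the usual local tests lose a term of order $m$.

\subsection{Approximation method}

The approximation method of \citet{HSG} takes the maximum in \eqref{iter} over randomly drawn sets $\K$. It kept the nominal level in their simulations, and its validity was left open.

\begin{proposition}
Let $\widehat B^r$ be the result of $r$ steps, each with a fixed number of uniformly drawn sets. Let $f$ be non-constant and put $\sigma=\{1-F(s)\}/(1-s)$. Under $\pr_f$,
$$\widehat B^r(t)/m\to\theta_rt\quad\text{in probability},\qquad\theta_r=\sigma+(1-\sigma)s^r.$$
If $r\ge k$, then for all large $m$ the method is not valid in the sense of Definition \ref{valid}.
\end{proposition}

\begin{proof}
The limit holds for $r=0$. If it holds for $r$, the sets in the next step have size $m\{F(s)-\theta_rs\}+o_P(m)$. Each can be drawn as an initial segment of a random ordering of $\R(s)$. Up to $o_P(m)$ elements it is thus independent of rows $2,\dots,w$. For these rows,
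$$\|R_{\K^c}^j\|/m\to1-F(s)+\theta_rs=\theta_{r+1}.$$
For row 1 this ratio is at least $\theta_r+o_P(1)$, and $\theta_r\ge\theta_{r+1}$. So $c_{\K^c}/m\to\theta_{r+1}$, which completes the induction.

Now take $f(u)=\sigma+(1-\sigma)\ind\{u\le s\}/s$ with $0<\sigma<1$. By \eqref{b2}, $b_k(s)=\theta_{k-1}s$. For $r\ge k$ this exceeds $\theta_rs$, so Theorem \ref{thmlower} rules out validity for large $m$.
\end{proof}

In the regime of Theorem \ref{thmct}(ii), with $f\ge1$ on $\T$, the approximation therefore reports a gain of order $m$ that the exact iterative method does not have.

\section{Numerical comparison}\label{num}

Take $\alpha=0.1$ and $\T=[0.001,0.01]$, as in \citet{HSG}, and let $f(u)=\pi_0+(1-\pi_0)\ind\{u\le t_0\}/t_0$. Then $\kappa=\pi_0+(1-\pi_0)t_0^{k-1}$, and $\gamma$ solves
$$\gamma=1-F(t_0)+\frac1k\sum_{h=1}^k\min\{\gamma,F(t_0)q_h/t_0\}.$$
Table \ref{tab} is computed from these formulas; it is not a simulation. In each case the new envelope with 20 permutations has a smaller limit than closed testing with 1000.

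\begin{table}[ht]
\centering
\caption{Limits of $B(t_0)/(mt_0)$. The limit of $V(t_0)/(mt_0)$ is $\pi_0$.}\label{tab}
\begin{tabular}{lccccc}
\hline
&Single-step&\multicolumn{3}{c}{Closed testing}&New envelope\\
$\pi_0$&&$w=20$&$w=100$&$w=1000$&$w=20$\\
\hline
0.60&1&1&0.668&0.612&0.60040\\
0.80&1&1&0.889&0.816&0.80020\\
0.95&1&1&1&0.961&0.95005\\
\hline
\end{tabular}
\end{table}

The condition in Theorem \ref{thmct}(ii) is met at realistic parameter values. In the data analysis of \citet{HSG}, $k=10$ and $R(t_0)/m=449/4928$, so that $kR(t_0)/m\approx0.91$. Those \emph{p}-values are dependent, so the theorem does not apply to them literally.

\section{Discussion}

With $w$ exchangeable copies of the null \emph{p}-values, the extent to which a bound can adapt to false hypotheses is determined by $\lfloor\alpha w\rfloor$ through \eqref{bk}. When the signals are strong, $k=2$ already recovers nearly the whole factor $\pi_0$. The new envelope achieves this by comparing the rows within each column, whereas the usual local tests first reduce each row to one number.

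The validity of $B^*$ needs only Assumption \ref{exch}, but its optimality is a first-order statement. The proofs of Theorems \ref{thmlimit} and \ref{thmct} use only that the empirical law of the columns tends to $\mu$, so they extend to weak dependence. When $mt_0$ is small or the dependence is strong, the maximum over $S$ may cost more than it gains. As a safeguard, one can split $\alpha$ in advance between $B^*$ and $B^{\mathrm m}$ and report their minimum.

The lower bound covers all methods based on $P$ that are valid for every group and both sampling schemes, as the exact methods of \citet{HSG} are. It does not cover a method whose validity relies on independent sampling from a group much larger than $w$. We do not know whether that extra structure allows a limit below $b_k(t)$.

\end{document}
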